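# Blind Learning of Fitting Surfaces with Polynomial, Trigonometric and Exponential Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of an implicit surface from $L$ noisy points when the noise coordinates are independent and centered, but their laws are unknown. The surface is the zero set of a function in a translation-invariant feature space, as in RAIN-FIT, whose convergence theorem requires the true noise law. We prove almost sure convergence without that knowledge. For sub-Gaussian noise and regular sampling, the shape of the surface is recovered at the rate $L^{-1/2}$. So is its position, if the noise is symmetric or if the surface has no complex period along a coordinate axis (up to a Diophantine condition). Periods are a genuine obstruction: for the curve $x_2=e^{x_1}$, no estimator attains any polynomial rate.

## I. Introduction

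Fitting an implicit surface to a point cloud reduces, for exact data, to computing a null vector of a moment matrix. Noise biases this matrix, and the bias depends on a noise law that is seldom available. We determine what can be recovered without it.

### A. Related Works

Adjusted least squares removes the bias for polynomial features and Gaussian noise [2], [3]. For known covariance, González-Sanz et al. [4] estimate the equations of an algebraic set at the rate $L^{-1/2}$. Taupin [5] obtains this rate in polynomial and exponential regression when the law of the covariate error is known.

Sleem, Kiani and Lagoa [1] extend bias removal to translation-invariant feature spaces, including trigonometric and exponential bases. Their Theorem 1 states that the resulting algorithm, RAIN-FIT, converges almost surely. The algorithm takes the true noise parameter as an input, and the theorem does not cover their grid search for it.

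Identification under unknown noise goes back to Reiersøl [6] for lines, and Schennach and Hu [7] treat regression curves. Gassiat, Le Corff and Lehéricy [8] identify a light-tailed signal up to translation, provided it and its competitors satisfy a dependence condition. Our criterion adapts their contrast. Building on [8], nearly parametric rates are given in [9] for the radius of a sphere and the center of a circle. Logarithmic rates for general supports, and geometric conditions for identification, are given in [10].

### B. Key Contributions

We treat the feature class of [1], including transcendental surfaces, with no parametric model for the noise.

1. Almost sure convergence needs only independent, centered noise coordinates (Theorem 1).
2. For sub-Gaussian noise, the surface up to translation is estimated at the rate $L^{-1/2}$. The full coefficient vector has this rate under symmetry of the noise or aperiodicity of the surface. In all cases it has the rate $\exp(-c\log L/\log\log L)$ (Theorem 2).
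3. For an irreducible surface with a complex period and possibly asymmetric noise, the rate $L^{-1/2}$ is impossible. For periodic graphs, every polynomial rate is impossible (Theorem 3).

These gains have two costs relative to [1]. We impose geometric conditions on the sampling, and our estimator solves a nonconvex problem for which we claim no efficient algorithm.

**Notation:** Throughout, $n\ge2$, $x=(x_1,x')$, and $Z(q)$ is the real zero set of $q$. A measure $\rho$ has mean $m(\rho)$, marginals $\rho_j$, and transform $F_\rho(z)=\int e^{z\cdot x}d\rho$. For a transform $f$, put $f_j(z)=f(ze_j)$ and $f^\otimes(z)=\prod_jf_j(z_j)$. For real $z$, the tilt $\rho^z$ is the probability measure proportional to $e^{z\cdot x}d\rho$. An entire function has *type zero* if it is bounded by $e^{o(|z|)}$. Constants $c,C>0$ may change between lines.

## II. Surface Learning

Let $V$ be the span of real features $\mathbf b=[b_1,\dots,b_N]^\top$. Write $g_{\mathbf a}=\mathbf a^\top\mathbf b$, and give $V$ the Euclidean inner product of the coefficients. The true surface is $Z(g)$, where $g=g_{\mathbf a^*}$ and $\|\mathbf a^*\|=1$. We observe
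$$y_l=x_l+\epsilon_l,\qquad x_l\in Z(g)\cap K,\qquad l=1,\dots,L,$$
where $K=\prod_jK_j$ is a known compact box. The points $x_l$ are deterministic, with empirical measure $\mu_L$.

**Problem 1.** Estimate $\pm\mathbf a^*$ without knowing the law of the noise.

### A. Surface Learning with Noiseless Data

A probability measure $\rho$ on $K$ is carried by $Z(g_{\mathbf a})$ exactly when $\mathbf a^\top\mathbf M_\rho\mathbf a=0$, where $\mathbf M_\rho=\int\mathbf b\mathbf b^\top d\rho$. RAIN-FIT estimates $\mathbf M_{\mu_L}$ by subtracting a known bias. We will instead estimate $\mu_L$ under this constraint.

### B. Challenges Imposed by Unknown Noise

**Example 1.** Take points on $x_2=\cos x_1$ and add $\pm\pi$ to the first coordinate with equal probabilities. The observations look like noiseless points on $x_2=-\cos x_1$. Some restriction on periods is therefore necessary. Section V shows that even imaginary periods affect the rate.

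## III. The Algorithm

### A. Motivation

Let $\Phi_L(z)=L^{-1}\sum_le^{z\cdot y_l}$ and $\Psi(z)=\mathbb Ee^{z\cdot\epsilon_1}$, so that $\mathbb E\Phi_L=F_{\mu_L}\Psi$. Independent coordinates give $\Psi=\Psi^\otimes$. As observed in [8], the noise then cancels from $\mathbb E\Phi_L/(\mathbb E\Phi_L)^\otimes$.

### B. Conditions on Features, Noise and Sampling

**Assumption 1.** The features are continuous and linearly independent, and $V$ is invariant under translations.

The invariance follows from the separation property in [1, Assumption 1]. Translations act by $q(\cdot+te_j)=e^{tD_j}q$, where $D_j=\partial_j|_V$. Hence $V$ consists of exponential polynomials.

**Assumption 2.** The vectors $\epsilon_l$ are i.i.d., with independent coordinates and mean zero.

**Assumption 3.** The measures $\mu_L$ converge weakly to some $\mu$, and:

1. $\mu(Z(q))=0$ for every $q\in V\setminus\mathbb Rg$;
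2. $Z(g)$ contains no line parallel to a coordinate axis;
3. $g(\cdot+te_j)\notin\mathbb Rg$ for all $j$ and $0<|t|\le|K_j|$.

Part 1 holds if $\mu$ has a density on a connected analytic hypersurface and $\mathbf M_\mu$ has a one-dimensional null space. By part 2 and analyticity, each axis-parallel line meets $Z(g)\cap K$ in finitely many points, and $D_jg\notin\mathbb Cg$. We write $F=F_\mu$.

### C. Noise Cancellation

For $\Omega=i\mathbb R^n$ or $\Omega=\mathbb C^n$, set $\|f\|_\Omega=\sup_{z\in\Omega}e^{-2\sum_j|z_j|^3}|f(z)|$. For $\chi\in\{0,1\}$, define
$$J(\rho;\Phi,m)=\|F_\rho\Phi^\otimes-\Phi F_\rho^\otimes\|_\Omega+\|m(\rho)-m\|+\chi\|F_\rho(z)\Phi(-z)-F_\rho(-z)\Phi(z)\|_\Omega .$$

**Algorithm 1.**

1. Take $\Omega=\mathbb C^n$ if the noise is known to be sub-Gaussian, and $\Omega=i\mathbb R^n$ otherwise.
2. Take $\chi=1$ if the noise is known to be symmetric, and $\chi=0$ otherwise.
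3. Minimize $J(\rho;\Phi_L,\bar y)$, where $\bar y$ is the sample mean, over unit vectors $\mathbf a$ and probability measures $\rho$ on $K$ with $\mathbf a^\top\mathbf M_\rho\mathbf a=0$.
4. Return a measurable pair $(\hat{\mathbf a}_L,\hat\rho_L)$ within $1/L$ of the infimum.

## IV. Algorithm Convergence Analysis

We use the distance $d_L=\min_\pm\|\hat{\mathbf a}_L\pm\mathbf a^*\|$ of [1]. The sampling error is
$$\delta_L=\sup_{z\in\Omega}e^{-\sum_j|z_j|^3}|\Phi_L-F_{\mu_L}\Psi|+\|\bar y-m(\mu_L)\|+1/L .$$
Assumptions 1–3 are in force throughout this section.

### A. Almost Sure Convergence

**Lemma 1.** Almost surely $\delta_L\to0$. For sub-Gaussian noise, $\mathbb E\delta_L^p\le C_pL^{-p/2}$ for all $p\ge2$, and almost surely $\delta_L\le L^{-1/3}$ for large $L$. Whenever $\delta_L\le1$,
$$J(\hat\rho_L;F_{\mu_L}\Psi,m(\mu_L))\le C\delta_L. \tag{1}$$

*Proof.* On $i\mathbb R^n$, the strong law gives pointwise convergence. The functions are bounded, and they are almost surely equi-Lipschitz because $L^{-1}\sum_l\|y_l\|$ is bounded. Hence $\delta_L\to0$.

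For sub-Gaussian noise, use the Hilbert space of entire functions with squared norm $\int_{\mathbb C^n}|f|^2e^{-\sum|z_j|^3}$. By the mean value inequality, its norm dominates a multiple of the supremum in $\delta_L$. The norm of $e^{z\cdot y_l}$ is at most $C\exp(C\|y_l\|^{3/2})$, whose moments are bounded in $l$. The Marcinkiewicz–Zygmund inequality gives the moment bound, and Borel–Cantelli gives the almost sure bound.

Since $|F_\rho(z)|\le e^{C\|z\|}$, replacing $(\Phi_L,\bar y)$ by its expectation changes $J$ by at most $C\delta_L$, uniformly in $\rho$. After this replacement $J$ vanishes at the feasible measure $\mu_L$. This proves (1). ∎

**Lemma 2.** Let $\rho$ be a probability measure on $K\cap Z(q)$, with $0\ne q\in V$, and put $G=F_\rho$. If $GF^\otimes=FG^\otimes$, then $\rho$ is a translate of $\mu$.

*Proof.* For almost every $\eta\in(0,\infty)^{n-1}$, the form $\eta\cdot x'$ has a unique maximizer on the projection of $\operatorname{supp}\mu$. Fix such an $\eta$. As $t\to\infty$, every limit point of $\mu^{(0,t\eta)}$ lies on one line parallel to $e_1$, and so has finite support. For real $z$,
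$$F_1(z)\frac{G(z,t\eta)}{G(0,t\eta)}=G_1(z)\frac{F(z,t\eta)}{F(0,t\eta)} .$$
Take a subsequential limit, and do the same for each axis. We obtain compactly supported probability measures $\alpha_j,\beta_j$ on $\mathbb R$, with $\alpha_j$ finitely supported and $F_jF_{\beta_j}=G_jF_{\alpha_j}$.

For large $s$, the top atom of $\alpha_j$ outweighs the others in the norm $\int e^{st}d|\cdot|$. So $\alpha_j$ has a convolution inverse of finite norm, given by a geometric series. Put $\gamma_j=\beta_j*\alpha_j^{-1}$ and $\gamma=\bigotimes_j\gamma_j$. These are locally finite signed measures, and comparing transforms on $\operatorname{Re}z_j=s$ gives
$$\rho_j=\mu_j*\gamma_j,\qquad \rho=\mu*\gamma .$$

Let $T=\{t\in\mathbb R^n:q(\cdot+t)\in\mathbb Rg\}$, a closed set. By Assumption 3.1, $\mu(Z(q)-t)$ equals $1$ on $T$ and $0$ elsewhere. Restricting $\rho=\mu*\gamma$ to $Z(q)$ therefore gives $\rho=\mu*(\gamma|_T)$. Since $F\neq0$ almost everywhere on $\operatorname{Re}z_j=s$, we get $\gamma=\gamma|_T$. Thus $\prod_j\operatorname{supp}\gamma_j\subset T$.

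If $t,t'\in T$, then $g(\cdot+t-t')\in\mathbb Rg$. By Assumption 3.3, distinct points of $\operatorname{supp}\gamma_j$ are more than $|K_j|$ apart. The translates of $\mu_j$ in $\mu_j*\gamma_j$ then have disjoint supports, and at most one fits in $K_j$. So each $\gamma_j$ is a point mass. ∎

**Theorem 1.** Under Assumptions 1–3, almost surely $d_L\to0$ and $\hat\rho_L\to\mu$ weakly.

*Proof.* Consider any sequence of data sets with $L\to\infty$ and $\delta_L\to0$. The feasible set is compact, so let $(\mathbf a,\rho)$ be a limit point of the outputs. By (1), $m(\rho)=m(\mu)$ and $\Psi\cdot(F_\rho F^\otimes-FF_\rho^\otimes)=0$ on $i\mathbb R^n$. Since $\Psi\ne0$ near the origin, the second factor vanishes identically. Lemma 2 gives $\rho=\mu$, and Assumption 3.1 gives $\mathbf a=\pm\mathbf a^*$. Now apply Lemma 1. ∎

### B. The Linearized Problem

The rest of this section uses one more assumption.

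**Assumption 4.** The noise is sub-Gaussian and $\Omega=\mathbb C^n$. The measure $\mu$ is absolutely continuous with respect to surface measure. For each $j$,
$$\liminf_{s\to+\infty}\int|\partial_jg|\,d\mu^{se_j}>0. \tag{2}$$

Condition (2) holds if $\partial_jg\ne0$ wherever $x_j$ is maximal on $\operatorname{supp}\mu$. In particular, it holds when the support is a closed hypersurface on which $\nabla g\neq0$.

Let $U$ be the orthogonal complement of $g$ in the complexification of $V$, and let $P$ be the orthogonal projection onto $U$. Each nonzero $r\in U$ is nonzero $\mu$-almost everywhere. Write $F[r](z)=\int re^{z\cdot x}d\mu$, and define
$$E_j=\{c\in\mathbb C:\ F[r]\text{ vanishes on }\{z_j=c\}\text{ for some }r\in U\setminus\{0\}\}.$$
The next lemma is stated for the first axis and holds for each axis. Let $r_1,\dots,r_m$ be a basis of $U$, and let $[b^-,b^+]$ be the convex hull of $\operatorname{supp}\mu_1$.

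**Lemma 3.** (a) Every nonempty open subset of $\mathbb C^{n-1}$ contains points $\zeta_1,\dots,\zeta_m$ such that $\Delta(z)=\det(F[r_k](z,\zeta_l))_{k,l}$ is the transform of a complex measure whose support has convex hull $[mb^-,mb^+]$.

(b) The set $E_1$ is finite.

*Proof.* Let $\pi$ be the law of $x'$ under $\mu$. The conditional laws $\mu_{x'}$ have finite support.

(a) By Fubini and induction, $\det(r_k(x^l))\ne0$ for $\mu^m$-almost every $(x^1,\dots,x^m)$. The measure with transform $\Delta$ is the image under $\sum_lx_1^l$ of
$$\det(r_k(x^l))\,e^{\sum_l\zeta_l\cdot (x^l)'}\,d\mu^m .$$
As a function of $\zeta$, its mass on $(s,\infty)$ is the transform of $W_s\,d\pi^m$. Here $W_s$ is the weighted sum of the determinants over tuples of atoms with $\sum_l x_1^l>s$.

Fix $\varepsilon>0$. With positive $\pi^m$-probability, all $m$ top atoms lie above $b^+-\varepsilon/m$. For rational $s$ just below their sum, $W_s$ consists of one nonzero term. Hence, for some $s>mb^+-\varepsilon$, the mass on $(s,\infty)$ is a nonzero entire function of $\zeta$. The same holds at the lower end. Baire's theorem, applied along $\varepsilon\to0$, proves (a).

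(b) The function $\Delta$ vanishes on $E_1$, so bounded parts of $E_1$ are finite. Suppose $c_k\in E_1$ and $|c_k|\to\infty$, with unit witnesses $r^{(k)}\to r$. For $\pi$-almost every $x'$,
$$\int r^{(k)}e^{c_kx_1}d\mu_{x'}=0\quad\text{for all }k. \tag{3}$$
If $\operatorname{Re}c_k\to\pm\infty$ along a subsequence, then $r$ vanishes at an extreme atom of almost every fiber. This gives $\mu(Z(r))>0$, which is impossible. So we may assume $\operatorname{Re}c_k\to\sigma$.

Let $X,\tilde X$ be conditionally independent draws from a common fiber $x'\sim\pi$. By (3),
$$\mathbb E\big[r(X)\overline{r(\tilde X)}\,e^{\sigma(X_1+\tilde X_1)}e^{i(X_1-\tilde X_1)\operatorname{Im}c_k}\big]\to0. \tag{4}$$
The event $X=\tilde X$ contributes a positive constant. We claim that, off this event, $X_1-\tilde X_1$ has an absolutely continuous law.

Indeed, $\partial_1g\neq0$ almost everywhere. So $\mu$ is carried by countably many analytic graphs over balls, and $\pi$ has a density. The difference of two graph functions is either nonconstant, in which case preimages of null sets are null, or constant. A nonzero constant difference occurs with probability zero, by parts 1 and 3 of Assumption 3. This proves the claim, and the Riemann–Lebesgue lemma now contradicts (4). ∎

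Put $\Lambda=\max_j\|D_j\|$. As $s\to+\infty$, the ratio $F_j(s+\zeta)/F_j(s)$ converges locally uniformly to an exponential. So $F_j$ has no zeros in a disk of any fixed radius about a sufficiently large $s$. Fix a real $s_0$ such that, for all $j$,

- $E_j\subset\{\operatorname{Re}z<s_0-\Lambda-2\}$;
- $F_j\ne0$ on $|z-s_0|\le2\Lambda+2$.

Let $B=\{|z-s_0|<\Lambda+1\}$.

For an axis $j$ and a linear form $\ell$ on $U$, put $A_\ell(t)=\ell(Pe^{tD_j}g)/t$. This function is entire, with $|A_\ell^{(k)}(0)|\le C\Lambda^k$. So the series $A_\ell(\partial)f(z)$ converges when $f$ is holomorphic near the closed disk of radius $\Lambda$ about $z$. We call a $U$-valued function $w$ *compatible* with axis $j$ if
$$A_\ell(\partial)\,\ell'(w)=A_{\ell'}(\partial)\,\ell(w)\quad\text{for all }\ell,\ell'. \tag{5}$$
Compatibility persists under analytic continuation and locally uniform limits. Since $A_\ell(0)=\ell(PD_jg)$, a compatible constant is a multiple of $PD_jg$.

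**Lemma 4.** Let $u\in U$, and let each $w_j:B\to U$ be holomorphic and satisfy (5) for axis $j$ near $s_0$. Suppose that
$$F\Big[u+\sum_jw_j(z_j)\Big](z)=0\quad\text{on }B^n. \tag{6}$$
Then each $w_j$ is a constant multiple of $PD_jg$, and $u=-\sum_jw_j$.

*Proof. Step 1: growth.* Evaluate (6) at points $z'=\zeta_l\in B^{n-1}$ from Lemma 3(a). By Cramer's rule, each coordinate of $w_1$ equals $\Delta'/\Delta$, where $\Delta'$ is the transform of a measure on $[mb^-,mb^+]$. Thus $w_1$ extends meromorphically to $\mathbb C$. Taking the leading Laurent coefficient in (6) shows that every pole lies in $E_1$. So $Qw_1$ is entire for some nonzero polynomial $Q$.

We use three classical facts [11, Chs. I, III, V]:

- The transform of a nonzero compactly supported measure on $\mathbb R$ has completely regular growth, and its indicator is the support function of the convex hull of the support.
- An entire quotient of functions of exponential type has exponential type.
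- Indicators add in a product if one factor has completely regular growth.

They show that $Qw_1$ has nonpositive indicator, hence type zero. The same holds for each $w_j$, and (6) extends to all $z$ with $z_j\notin E_j$.

*Step 2: $w_1$ is bounded on $[s_0,\infty)$.* Suppose not, and let $s_\varepsilon$ maximize $\|w_1(s)\|e^{-\varepsilon s}$ there. As $\varepsilon\to0$, both $s_\varepsilon$ and $\|w_1(s_\varepsilon)\|$ tend to infinity. Put
$$f_\varepsilon(\zeta)=e^{-\varepsilon\zeta}\,w_1(s_\varepsilon+\zeta)/\|w_1(s_\varepsilon)\| .$$
On the disk $|\zeta|\le s_\varepsilon/2$ we have $\log\|f_\varepsilon\|\le o(s_\varepsilon)$, and on its real diameter $\|f_\varepsilon\|\le1$. In either half-disk, the semicircle has harmonic measure $O(|\zeta|/s_\varepsilon)$ at $\zeta$. Hence $\|f_\varepsilon\|\le1+o(1)$ locally uniformly.

By the theorems of Montel and Liouville, a subsequence converges to a constant unit vector $r$. It is compatible, so it is a nonzero multiple of $PD_1g$.

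Now set $z_1=s_\varepsilon$ in (6) and divide by $\|w_1(s_\varepsilon)\|F_1(s_\varepsilon)$. A limit point $\mu_\infty$ of $\mu^{s_\varepsilon e_1}$ satisfies $\int re^{z'\cdot x'}d\mu_\infty=0$ on $B^{n-1}$. It is carried by $Z(g)\cap\{x_1=b^+\}$. So $r$, and with it $\partial_1g$, vanishes $\mu_\infty$-almost everywhere. This contradicts (2). The same argument bounds each $w_j$.

*Step 3: $w_1$ is constant.* Take $\eta$ as in Lemma 2, set $z'=t\eta$ in (6), and divide by $F(0,t\eta)$. Along a sequence $t\to\infty$, the tilts converge to a measure $\alpha$ with finite support on a line parallel to $e_1$. By Step 2, we may assume that $u+\sum_{j\ge2}w_j(t\eta_j)$ converges to some $r\in U$. Therefore
$$\sum_x\alpha(\{x\})\,e^{zx_1}\,(w_1(z)+r)(x)=0 .$$
After multiplication by $Q$, the coefficients of these distinct exponentials have type zero. A nonzero function of type zero cannot decay exponentially on a ray, so all the coefficients vanish.

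Let $\ell$ be evaluation at an atom $x^0$ of $\alpha$. Then $\ell(w_1)$ is constant, and differentiating (5) gives $a(\partial)w_1=0$, where
$$a(t)=tA_\ell(t)=g(x^0+te_1).$$
By Assumption 3.2, $a=\sum_\lambda p_\lambda(t)e^{\lambda t}$ is nonzero. The equation reads $\sum_\lambda p_\lambda(\partial)w_1(z+\lambda)=0$.

Suppose $w_1$ has poles. Order $\mathbb C$ by a generic real linear form, and take the largest pole $c$ and the smallest $\lambda$ with $p_\lambda\ne0$. Exactly one term has a pole at $c-\lambda$, which is impossible. So $w_1$ is entire of type zero.

Write $a(t)=t^k\tilde a(t)$ with $\tilde a(0)\ne0$. Every convergent power series in $\partial$ acts on functions of type zero, so $\tilde a(\partial)$ is invertible on them. Thus $w_1$ is a polynomial, and by Step 2 it is constant. The same holds for each $w_j$, and (5) and (6) give the conclusion. ∎

### C. Stability of Shape and Position

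The next two lemmas concern sequences, whose index we suppress. The probability measures $\rho,\rho'$ on $K$ both tend to $\mu$. They are carried by $Z(q)$ and $Z(g)$ respectively, where $q\to g$ in $V$. Their transforms $G,H$ satisfy
$$GH^\otimes-HG^\otimes=O(\delta)\ \text{ locally uniformly on }\mathbb C^n,\qquad m(\rho)-m(\rho')=O(\delta), \tag{7}$$
where $0<\delta\to0$. Let $\Sigma$ be the discrete set formed by the $E_j$ and the points $c-\lambda$ with $F_j(c)=0$ and $\lambda$ an eigenvalue of $D_j$.

**Lemma 5.** There are real vectors $\tau\to0$ such that $q(\cdot+\tau)$ is proportional to $g+u$, with $u\in U$ and $u=O(\delta)$. Moreover, the functions $h_j(z)=e^{-\tau_jz}G_j(z)/H_j(z)$ satisfy
$$w_j(z):=P\,h_j(z+D_j)\,g=O(\delta)\quad\text{locally uniformly off }\Sigma. \tag{8}$$

*Proof.* Choose $\tau_j$ so that
$$\langle w_j(s_0),PD_jg\rangle=0. \tag{9}$$
This is possible with $\tau_j\to0$. Indeed, the left side is a real continuous function of $\tau_j$, and it converges to $e^{-\tau_js_0}\langle e^{-\tau_jD_j}g,PD_jg\rangle$, which has a simple zero at $0$. It follows that $u\to0$, and that $h_j(z+D_j)\to I$ locally uniformly off $\Sigma$.

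Fix a compact set $Y\supset\bar B$ disjoint from $\Sigma$, and put $M=\|u\|+\sum_j\sup_Y\|w_j\|$. Suppose that $\delta=o(M)$ along a subsequence.

For $v=\sum_\lambda p_\lambda(x)e^{\lambda\cdot x}\in V$, let $v(\partial)f(z)=\sum_\lambda p_\lambda(\partial)f(z+\lambda)$. The translate of $\rho$ by $-\tau$ lies on $Z(g+u)$, so $(g+u)(\partial)$ annihilates $e^{-\tau\cdot z}G$. By (7), $e^{-\tau\cdot z}G=H\prod_jh_j+O(\delta)$ away from the zeros of the $F_j$. Cauchy's estimates and the Leibniz rule now give, on $Y^n$,
$$\int\Big(\prod_jh_j(z_j+D_j)\,(g+u)\Big)(x)\,e^{z\cdot x}\,d\rho'(x)=O(\delta).$$

Each $h_j(z_j+D_j)g$ equals $(1+o(1))g+w_j(z_j)$, with a scalar coefficient on $g$. By telescoping, the function in parentheses is a multiple of $g$ plus $u+\sum_jw_j(z_j)+o(M)$. Since $\rho'$ lies on $Z(g)$ and tends to $\mu$,
$$F\Big[u+\sum_jw_j(z_j)\Big](z)=o(M)\quad\text{uniformly on }Y^n. \tag{10}$$

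We have $\ell(w_j)=A_\ell(\partial)h_j'$ on $B$, and these operators commute, so $w_j$ is compatible. Lemma 4 applies to every limit point of $(u,w_1,\dots,w_n)/M$ on $B$, and (9) forces that limit to be zero. So $u=o(M)$, and $w_j=o(M)$ locally uniformly on $B$.

Finally, restrict $z'$ in (10) to a fixed closed polydisk inside $B^{n-1}$. Since $Y\cap E_1=\emptyset$, compactness gives $\sup_{z'}|F[r](z_1,z')|\ge c\|r\|$ for $z_1\in Y$ and $r\in U$. Hence $\sup_Y\|w_1\|=o(M)$, and likewise for the other axes. This gives $M=o(M)$, a contradiction. ∎

It remains to bound the translation $\tau$. Decompose $g=\sum_\lambda g_\lambda$ into its nonzero components in the generalized eigenspaces of $D_j$. Let $\Gamma_j$ be the additive group generated by the differences of these frequencies $\lambda$.

Axis $j$ is **periodic** if $g(\cdot+\omega e_j)\in\mathbb Cg$ for some $\omega\in\mathbb C\setminus\{0\}$. Equivalently, all $g_\lambda$ are eigenvectors and $\Gamma_j$ is cyclic.

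Axis $j$ is **strongly aperiodic** if one of the following holds:

- (A) some $g_\lambda$ is not an eigenvector, that is, $g$ contains a positive power of $x_j$;
- (B) two elements of $\Gamma_j$ have a non-real ratio;
- (C) two elements of $\Gamma_j$ have an irrational ratio that is not a Liouville number.

When the frequencies are algebraic numbers, every axis is either periodic or strongly aperiodic.

**Lemma 6.** (a) We have $\tau_j=O(\delta)$ if axis $j$ is strongly aperiodic. The same holds for every axis if $G(z)H(-z)-G(-z)H(z)=O(\delta)$ locally uniformly.

(b) In all cases, $\tau_j=O\big(\exp(-c\log(1/\delta)/\log\log(1/\delta))\big)$.

*Proof.* Write $h=h_j$. By (7), $h'(0)=-\tau_j+O(\delta)$. Expand
$$h(z+D_j)g=\sum_{\lambda,k}\frac{h^{(k)}(z+\lambda)}{k!}(D_j-\lambda)^kg_\lambda ,$$
where the nonzero vectors $(D_j-\lambda)^kg_\lambda$ are linearly independent. By (8), this sum is within $O(\delta)$ of a multiple of $g$.

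In case (A), it follows that $h'(z+\lambda)=O(\delta)$ off $\Sigma$ for some $\lambda$. The maximum principle on a small circle gives $h'(0)=O(\delta)$.

Assume from now on that (A) fails. Then $\Gamma_j\ne\{0\}$, because $g$ is not an eigenvector. Comparing the coefficients of the $g_\lambda$ and iterating gives, for each fixed $\nu\in\Gamma_j$,
$$h(z+\nu)-h(z)=O(\delta) \tag{11}$$
locally uniformly off a discrete set. By the maximum principle, (11) holds on every compact set where $F_j(z)F_j(z+\nu)\ne0$.

*Symmetry.* The hypothesis gives $h(-z)=e^{2\tau_jz}h(z)+O(\delta)$ at generic $z$. Apply this at $z$ and $z+\nu$, with $\nu\ne0$, and use (11). We get $e^{2\tau_j\nu}-1=O(\delta)$. Since $\tau_j\to0$, it follows that $\tau_j=O(\delta)$.

*Case (B).* The group $\Gamma_j$ contains a lattice. Let $d$ be the diameter of one of its cells, and choose $s$ with $F_j\ne0$ on $|z-s|\le2d$. Put $O_r=\max_{|z-s|\le r}|h(z)-h(s)|$. By (11), $O_{2d}\le O_d+C\delta$. By the Schwarz lemma, $O_d\le O_{2d}/2$. So $h$ is constant up to $O(\delta)$ on this disk. A lattice translation and (11) transfer this to a neighborhood of $0$, whence $h'(0)=O(\delta)$.

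*Case (C).* The Euclidean algorithm gives arbitrarily small $\nu,\vartheta\nu\in\Gamma_j$, with $\vartheta\in(0,1)$ irrational and not Liouville. Take them so small that $F_j\ne0$ on $|z|\le6|\nu|$, and put $f(t)=h(t\nu)$. By (11), both $f(\cdot+1)-f$ and $f(\cdot+\vartheta)-f$ are $O(\delta)$ in every $C^k[-3,3]$.

Choose a smooth $\psi$, supported in $[-1,1]$, whose integer translates sum to $1$. The periodic function $\tilde f=\sum_{l\in\mathbb Z}(\psi f)(\cdot+l)$ is within $O(\delta)$ of $f$ in every $C^k[-1,2]$. Its Fourier coefficients therefore satisfy
$$|c_l|\,|e^{2\pi il\vartheta}-1|\le C_k\delta|l|^{-k}\quad\text{for all }k\text{ and }l\ne0.$$
Since $|e^{2\pi il\vartheta}-1|\ge c|l|^{-C}$, we obtain $h'(0)=O(\delta)$. This proves (a).

*Part (b).* There is $\nu\in\Gamma_j$ such that $t\mapsto e^{\nu t}$ is injective on a compact interval $I$ containing $K_j$ in its interior. Any $\nu$ with nonzero real part works, and so does any small $\nu\ne0$. In the remaining case, $\Gamma_j=\nu\mathbb Z$ with $\nu$ imaginary, and Assumption 3.3 gives $2\pi/|\nu|>|K_j|$.

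Consider the entire functions
$$\Theta_l(z)=H_j(z)H_j(z+l\nu)\big(h(z+l\nu)-h(z)\big),\qquad|\Theta_l(z)|\le 2e^{C(|z|+l)} .$$
By (11) and the maximum principle, $\Theta_1=O(\delta)$ on the unit disk. Its Taylor coefficient of order $i$ is thus at most $C\min(\delta,(C/i)^i)$.

Fix a large $A$; the constants $C$ below do not depend on it. Put $k=\lfloor c_A\log(1/\delta)/\log\log(1/\delta)\rfloor$. Splitting the Taylor series at a large multiple of $k$ shows that, for small $c_A$,
$$|\Theta_1(z)|\le e^{-Ak}\quad\text{for }|z|\le(|\nu|+2)k .$$

We have $H_j(0)=1$ and $|H_j(z)|\le e^{C|z|}$. Cartan's minimum modulus theorem [11, Ch. I] then gives $|H_j|\ge e^{-Ck}$ on the same disk, outside disks whose radii sum to at most $k/2$. Some line parallel to $\nu$, within distance $k$ of $0$, misses the exceptional disks.

On the central segment of length $2k$ of this line, telescoping $h(z+l\nu)-h(z)$ gives $|\Theta_l|\le e^{(C-A)k}$ for $l\le k$. In the disk $|z|<4k$, this segment has harmonic measure at $0$ at least an absolute constant $\theta>0$. The two-constants theorem [12] gives
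$$|\Theta_l(0)|\le e^{(C-\theta A)k},\qquad 0\le l\le k .$$

Now $\Theta_l(0)=\int e^{l\nu t}d\sigma$ and $h'(0)=\int t\,d\sigma$, where $\sigma$ is $\rho_j$ translated by $-\tau_j$, minus $\rho_j'$. The inverse of $t\mapsto e^{\nu t}$ is holomorphic near the simple arc $e^{\nu I}$. The Bernstein–Walsh theorem and Bernstein's lemma [12] therefore give a polynomial $p_k$ of degree at most $k$, with coefficients at most $C^k$, such that $|t-p_k(e^{\nu t})|\le Ce^{-ck}$ on $I$. Integrating against $\sigma$, with $A$ large, gives $h'(0)=O(e^{-ck})$. ∎

Define the error in shape by
$$d_L^{\rm sh}=\inf_{\tau\in\mathbb R^n}\min_\pm\Big\|g_{\hat{\mathbf a}_L}\pm\frac{g(\cdot-\tau)}{\|g(\cdot-\tau)\|}\Big\| .$$

**Theorem 2.** Under Assumptions 1–4, Algorithm 1 satisfies the following.

(a) $\mathbb E(d_L^{\rm sh})^2\le C/L$.

(b) $\mathbb Ed_L^2\le C/L$ if every axis is strongly aperiodic, or if the noise is symmetric and $\chi=1$.

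(c) In all cases, almost surely, $d_L\le\exp(-c\log L/\log\log L)$ for all large $L$.

*Proof.* Consider any sequence of data sets with $L\to\infty$ and $\delta_L\to0$. By the proof of Theorem 1, $\hat\rho_L\to\mu$ and, after a choice of signs, $\hat{\mathbf a}_L\to\mathbf a^*$. Take $\rho=\hat\rho_L$ and $\rho'=\mu_L$.

By (1), $\Psi\cdot(GH^\otimes-HG^\otimes)=O(\delta_L)$ locally uniformly. There are arbitrarily large circles on which no $\Psi_j$ vanishes, so the maximum principle on polydisks removes the factor $\Psi$. Thus (7) holds. When $\chi=1$, the function $\Psi$ is even, and the symmetry hypothesis of Lemma 6 follows in the same way.

Lemma 5 gives $d_L^{\rm sh}=O(\delta_L)$ and $d_L=O(\delta_L+\|\tau\|)$. Under the hypotheses of (b), Lemma 6 gives $d_L=O(\delta_L)$.

These bounds hold with a single constant for all data sets. Otherwise the ratio of the error to $\delta_L$ would tend to infinity along some sequence. The errors are bounded and $\delta_L\ge1/L$, so that sequence would have $\delta_L\to0$ and $L\to\infty$, contradicting what was just shown. Lemma 1 now gives (a) and (b). For (c), apply Lemma 6(b) along the sample path with $\delta=L^{-1/3}$. ∎

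**Remark 1.** The rate in (b) is optimal. Under Gaussian noise, a translation of all the points by $cL^{-1/2}$ cannot be reliably detected.

## V. Lower Bounds for Periodic Surfaces

Let $(g,\mu)$ satisfy Assumptions 1, 3 and 4, with $\operatorname{supp}\mu$ in the interior of $K$. We add two conditions:

- The complex manifold $S=\{x\in\mathbb C^n:g(x)=0,\ \nabla g(x)\ne0\}$ is connected and contains $\operatorname{supp}\mu$.
- The density of $\mu$ is bounded below on some open patch of $Z(g)$.

We call $g$ a *graph* if it is proportional to $x_n-v(x_1,\dots,x_{n-1})$. The first condition is then automatic.

**Lemma 7.** For every compact $Q\subset S$ there are $\theta\in(0,1)$, $R$ and $C$ such that every entire $f$ satisfies
$$\sup_Q|f|\le C\,\|f\|_{L^1(\mu)}^\theta\Big(\sup_{\|x\|\le R}|f|\Big)^{1-\theta}.$$
For a graph, $\theta$ can be taken arbitrarily close to $1$.

*Proof.* Near a point of the patch, parametrize $S$ by $n-1$ of the coordinates, ranging over a polydisk of radius $r_0$. Take $R$ large and normalize the last supremum to $1$. On the polydisk of radius $r\le r_0/2$, the Taylor polynomial of degree $k$ approximates $f$ within $2(r/r_0)^k$.

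Expansion in Legendre polynomials bounds a polynomial of degree $k$ on this polydisk by $C_1^k$ times its mean modulus on the real cube of radius $r$. Here $C_1$ depends only on $n$. So, for small $r$,
$$|f|\le C\,C_1^k\big(\|f\|_{L^1(\mu)}+(r/r_0)^k\big)$$
on the polydisk. Optimizing $k$ proves the inequality there, with $\theta=1-\log C_1/\log(r_0/r)$. The three-circles theorem, along finitely many overlapping charts, carries it to $Q$ with a smaller positive $\theta$.

For a graph, the chart is global. Take $r$ large enough to cover $Q$, and keep the real cube inside the patch. Then $C_1$ depends on $r$ but not on $r_0$, and $\theta\to1$ as $r_0\to\infty$. ∎

Let $\mathcal M$ be the following class of models. The points are i.i.d. and independent of the noise. Their law is a probability measure $f\mu$ with $\frac12\le f\le2$, translated together with the surface by at most a small fixed distance. The noise satisfies Assumption 2 and $\mathbb Ee^{\|\epsilon_1\|^2/4}\le2^n$.

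**Theorem 3.** If some axis is periodic, there is $\kappa<1/2$ such that, for all large $L$,
$$\inf_{\text{estimators}}\ \sup_{\mathcal M}\ \mathbb P(d_L\ge L^{-\kappa})\ge\tfrac13 .$$
If moreover $g$ is a graph, this holds for every $\kappa>0$.

*Proof.* Say that axis 1 is periodic. The cyclic group $\Gamma_1$ is invariant under conjugation, so the period $\omega$ can be taken in $(0,\infty)$ or in $i(0,\infty)$. Let $\varphi$ be the standard Gaussian density. In these two cases put, respectively,
$$\varphi_1(y)=\varphi(y-\omega e_1)-\varphi(y),$$
$$\varphi_1(y)=\frac{\varphi(y-\omega e_1)-\varphi(y+\omega e_1)}{2i}=e^{|\omega|^2/2}\sin(|\omega|y_1)\varphi(y).$$
The second is the Stieltjes–Heyde perturbation from the lognormal moment problem [13]. For small $t>0$, $\varphi+t\varphi_1$ is a product density with mean $t|\omega|e_1$.

We imitate this change of noise by a change of sampling density, using a duality argument of the kind familiar from moment matching [14]. Let $p=\mu*\varphi$. For real $\psi\in L^2(p)$, put $f_\psi(x)=\int\psi(y)\varphi(y-x)dy$. Since $p(y)\ge c\varphi(y)e^{-C\|y\|}$, Cauchy–Schwarz shows that $f_\psi$ is entire, with $\sup_{\|x\|\le R}|f_\psi|\le C_R\|\psi\|$.

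Apply Lemma 7 to $Q=\operatorname{supp}\mu+\{0,\pm\omega e_1\}\subset S$, and then Young's inequality:
$$\Big|\int\psi\,(\mu*\varphi_1)\Big|\le2\sup_Q|f_\psi|\le\frac{\|f_\psi\|_{L^1(\mu)}}{8t}+Ct^{\theta/(1-\theta)}\|\psi\| .$$
The Hahn–Banach theorem in $L^1(\mu)\oplus L^2(p)$ yields real functions $u,e$ with
$$\mu*\varphi_1=(u\mu)*\varphi+ep,\qquad\|u\|_\infty\le\frac1{8t},\qquad\|e\|_{L^2(p)}\le Ct^{\theta/(1-\theta)} .$$
Integration gives $|\int u\,d\mu|\le\|e\|$. Moving this constant from $u$ to $e$ makes $\int u\,d\mu=0$ and at most doubles both bounds.

Compare two models. In the first, the points have law $(1+tu)\mu$ and the noise has density $\varphi$. In the second, the points have law $\mu$ translated by $t|\omega|e_1$, and the noise is $\varphi+t\varphi_1$ recentered. Both belong to $\mathcal M$ for small $t$. Since $PD_1g\ne0$, their unit coefficient vectors are at least $ct$ apart, up to sign.

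The observation densities satisfy $p_2-p_1=tep$ and $p_1\ge p/2$. Hence
$$\int\frac{(p_2-p_1)^2}{p_1}\le Ct^{2/(1-\theta)} .$$
For $t=cL^{-(1-\theta)/2}$, the two samples are within $1/3$ in total variation. Le Cam's two-point argument proves the claim for every $\kappa>(1-\theta)/2$. ∎

**Remark 2.** Theorem 2(a) and (b) hold uniformly on $\mathcal M$ (on its symmetric members when $\chi=1$), so the upper and lower bounds are comparable. Indeed, $\mathcal M$ is weakly compact and its members satisfy our assumptions. In the contradiction argument, pass to a convergent sequence of models and use the sampling law in place of $\mu_L$. Then translate $\rho$ and $\rho'$ by $o(1)$ so that $\rho'$ lies on the limiting surface. Lemmas 5 and 6(a) are unaffected, since they use only that these two measures have uniformly bounded supports.

**Remark 3.** For $x_2=e^{x_1}$, the two signals above have centered characteristic functions that differ by order $t$. They lie in a compact class satisfying the dependence condition of [8]. This appears incompatible with the uniform, nearly parametric bound stated in [9, Proposition 1]. We do not use that proposition.

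## VI. Examples

Let $x_1$ be uniform on $[0,1]$, let $K$ be a slightly enlarged bounding box, and let $V$ be the span of the translates of $g$. The geometric assumptions hold for each curve below. The table gives the rate of $d_L$ under sub-Gaussian noise of unknown law.

| Curve | First axis | Symmetric noise | Centered noise |
|---|---|---|---|
| $x_2=x_1e^{x_1}$ | case (A) | $L^{-1/2}$ | $L^{-1/2}$ |
| $x_2=e^{x_1}+\sin x_1$ | case (B) | $L^{-1/2}$ | $L^{-1/2}$ |
| $x_2=e^{x_1}+e^{\sqrt2x_1}$ | case (C) | $L^{-1/2}$ | $L^{-1/2}$ |
| $x_2=e^{x_1}+e^{2x_1}$ | period $2\pi i$ | $L^{-1/2}$ | no polynomial rate |
| $x_2=e^{x_1}$ | period $2\pi i$ | $L^{-1/2}$ | no polynomial rate |
| $x_2=\cos x_1$ | period $2\pi$ | $L^{-1/2}$ | no polynomial rate |

In the last three rows, the shape is still recovered at the rate $L^{-1/2}$, and the position at the rate in Theorem 2(c).

## VII. Conclusion

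Under geometric conditions on the sampling, the almost sure recovery established in [1] is possible without the noise law. For sub-Gaussian noise, the shape of the surface has the parametric rate. Without symmetry, the rate for its position is governed by complex periods. In the setting of Section V with algebraic frequencies, it is parametric exactly when no axis is periodic. The Liouville case, the exact rate for periodic surfaces, and efficient computation remain open.

## References

[1] O. M. Sleem, S. Kiani and C. M. Lagoa, "RAIN-FIT: Learning of fitting surfaces and noise distribution from large data sets," arXiv:2604.03491, 2026.

[2] A. Kukush, I. Markovsky and S. Van Huffel, "Consistent estimation in an implicit quadratic measurement error model," *Comput. Statist. Data Anal.*, vol. 47, 2004.

[3] K. Usevich and I. Markovsky, "Adjusted least squares fitting of algebraic hypersurfaces," arXiv:1412.2291.

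[4] A. González-Sanz, G. Mordant, Á. Samperio and B. Sen, "Estimation of algebraic sets: Extending PCA beyond linearity," arXiv:2508.01976.

[5] M.-L. Taupin, "Semi-parametric estimation in the nonlinear structural errors-in-variables model," *Ann. Statist.*, vol. 29, 2001.

[6] O. Reiersøl, "Identifiability of a linear relation between variables which are subject to error," *Econometrica*, vol. 18, 1950.

[7] S. M. Schennach and Y. Hu, "Nonparametric identification and semiparametric estimation of classical measurement error models without side information," *J. Amer. Statist. Assoc.*, vol. 108, 2013.

[8] É. Gassiat, S. Le Corff and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," arXiv:2006.14226.

[9] J. Capitao-Miniconi and É. Gassiat, "Deconvolution of spherical data corrupted with unknown noise," arXiv:2203.00654.

[10] J. Capitao-Miniconi, É. Gassiat and L. Lehéricy, "Support and distribution inference from noisy data," arXiv:2304.09452.

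[11] B. Ja. Levin, *Distribution of Zeros of Entire Functions*, rev. ed. American Mathematical Society, 1980.

[12] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[13] C. C. Heyde, "On a property of the lognormal distribution," *J. Roy. Statist. Soc. B*, vol. 25, 1963.

[14] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.
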